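\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Lip}{Lip}

\title{On the number of neurons needed\\ to approximate the Euclidean norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-layer ReLU network with $O(d/\eps^2)$ random neurons approximates the Euclidean norm on $\R^d$ to relative error $\eps$. In each fixed dimension, well-placed neurons achieve a better rate. We settle whether they also do so in high dimension. For networks with nonnegative output weights and no biases, the least width is $\Theta(d/\eps^2)$ whenever $1/\eps$ is at most polynomial in $d$. Equivalently, Gordon's bound for embedding $\ell_2^d$ into $\ell_1^M$ is optimal up to a constant. The range is sharp: the least width is $o(d/\eps^2)$ as soon as $1/\eps$ is superpolynomial. Both statements also hold for the number of hyperplanes in a binary embedding of the sphere, and for the size of a sample that represents all halfspaces under the uniform distribution. With polynomially bounded weights, arbitrary signs, biases and Lipschitz activations save at most a polylogarithmic factor. The main tool is a bound, free of logarithmic loss, on the Hessian of the smoothed error of a positive quadrature rule.
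\end{abstract}

\section{Introduction}

Sampling is the standard way to turn an infinitely wide network into a finite one \cite{Bar93,Bac17}. The basic example is the Euclidean norm, which is an average of neurons over the unit sphere:
\begin{equation}\label{eq:mc}
|x|=\frac1{\kappa_d}\int_{\Sph}|\ip{\theta}{x}|\dd\sigma(\theta)\approx\frac{1}{\kappa_dM}\sum_{j=1}^M|\ip{\theta_j}{x}|.
\end{equation}
Here $\sigma$ is the uniform probability measure, $\kappa_d=\int|\ip{\theta}{e_1}|\dd\sigma$, and each term of the sum is a pair of ReLUs. With independent random directions, $M=O(d/\eps^2)$ terms give relative error $\eps$ at every $x$ simultaneously \cite{FLM77,Gor85}. One may hope to do better by designing the directions and their weights. In a fixed dimension one can: the optimal $M$ grows like $\eps^{-2+6/(d+2)}$ \cite{BLM89,Mat96,Sie23}. Those results hold up to factors depending on $d$, so they leave open whether design beats sampling when $d$ is large. The same gap exists for binary embeddings \cite{PV14,BL17}.

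The difficulty is that the classical lower bounds control a mean-square error. Independent directions have mean-square error $O(1/M)$ under any fixed distribution of unit vectors $x$, so an argument of that kind cannot give more than $M\gtrsim\eps^{-2}$. Linear algebra gives $M\ge d$. To our knowledge, no earlier bound for this problem gives the product of the two.

We obtain the product, and we find exactly when it stops being the answer. Let $M(d,\eps)$ be the least width of a ReLU network, with nonnegative output weights and no biases, that approximates the norm to relative error $\eps$. We prove that
\begin{equation}\label{eq:main}
\frac{c}{k^{9}}\cdot\frac{d}{\eps^2}\le M(d,\eps)\le\frac{C}{k^{1/3}}\cdot\frac d{\eps^2},
\qquad k:=\Big\lceil\frac{\log(1/\eps)}{\log d}\Big\rceil ,
\end{equation}
for $e^{-d}\le\eps\le1/4$. In particular, $M(d,\eps)\asymp d/\eps^2$ with absolute constants for $1/d\le\eps\le1/4$. The same bounds hold for binary embeddings and for samples that represent halfspaces. A second argument covers general two-layer networks, at the price of logarithmic factors.

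The lower bound compares two estimates for the Hessian of a Gaussian smoothing of the error. If there are only $M$ directions, this Hessian has Frobenius norm at least of order $1/\sqrt M$. If the error is uniformly at most $\eps$, we show that the Frobenius norm is at most of order $\eps/\sqrt d$, provided that the covariance of the smoothing solves a suitable extremal problem.

\paragraph{Notation}
Throughout, $d\ge2$, and $c,C$ are positive absolute constants that may change from line to line. We write $Z,Z'$ for independent standard Gaussian vectors in $\R^d$, $g$ for a standard Gaussian variable, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\|\cdot\|_p$ for an $L^p$ norm. A \emph{rule with $M$ nodes} is a probability measure $\mu=\sum_{j=1}^Ma_j\delta_{\theta_j}$ on $\Sph$, and we set $\eta:=\mu-\sigma$. For even $n$, let $\beta_n:=\int\ip{\theta}{e_1}^n\dd\sigma$.

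\medskip
Section~\ref{sec:main} states the results and the propositions behind them. Section~\ref{sec:related} compares them with earlier work. The appendices contain the proofs.

\section{Main results}\label{sec:main}

We first reduce three approximation problems to one quadrature problem. We then bound the size of any rule for it, construct a rule that improves on sampling at very high precision, and finally treat general networks.

\subsection{Three approximation problems}

Fix $0<\eps\le1/4$ and consider the following tasks.
\begin{itemize}
\item[(N)] \emph{The norm.} Find $w_1,\dots,w_M\in\R^d$ such that
\[
\Big|\sum_{j=1}^M\max\{\ip{w_j}{x},0\}-|x|\Big|\le\eps|x|\quad\text{for all }x\in\R^d.
\]
\item[(B)] \emph{Binary embedding.} With $\sgn0=1$, find $\theta_1,\dots,\theta_M\in\Sph$ such that
\[
\Big|\frac1M\#\{j:\sgn\ip{\theta_j}{x}\ne\sgn\ip{\theta_j}{y}\}-\frac{\arccos\ip xy}{\pi}\Big|\le\eps\quad\text{for all }x,y\in\Sph.
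\]
\item[(H)] \emph{Halfspaces.} Find a rule $\mu$ with $M$ nodes such that $|\mu(H)-\sigma(H)|\le\eps$ for every open affine halfspace $H$.
\end{itemize}
From now on, $M(d,\eps)$ denotes the least $M$ in any one of these tasks, and $k$ is as in \eqref{eq:main}. In (N), nonnegative output weights are absorbed into the $w_j$. Up to a factor of two in $M$, task (N) asks for a linear map $T:\R^d\to\R^M$ with $(1-\eps)|x|\le\sum_j|(Tx)_j|\le(1+\eps)|x|$.

All three tasks control the same family of integrals.

\begin{defn}
The \emph{error function} of a rule $\mu$ is
\[
\mathcal E(x):=\int_{\Sph} e^{-|\ip\theta x|}\dd\eta(\theta).
\]
The rule is \emph{$\eps$-accurate} if $|\mathcal E(x)|\le\eps(1+|x|^2/d)$ for all $x\in\R^d$.
\end{defn}

\begin{proposition}\label{prop:reduce}
If one of \emph{(N)}, \emph{(B)}, \emph{(H)} has a solution of size $M$, then $M\ge d$, and there is an $8\eps$-accurate rule with at most $M$ nodes.
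\end{proposition}

See Appendix~\ref{pf:reduce} for the proof.

\subsection{On the size of an accurate rule}

Let $\rho$ be the probability measure on $(0,\infty)$ with density $2/(\pi(1+r^2))$. Then $e^{-|s|}=\int\cos(rs)\dd\rho(r)$, so $\mathcal E$ is a Fourier integral with radial part $\rho$ and spherical part $\eta$. Smoothing it with a covariance $\Sigma\succeq0$ gives
\begin{equation}\label{eq:J}
J(v,\Sigma):=\E\,\mathcal E(v+\Sigma^{1/2}Z)=\iint\cos(r\ip\theta v)\,e^{-r^2\theta^\top\Sigma\theta/2}\dd\rho(r)\dd\eta(\theta).
\end{equation}
For an $\eps$-accurate rule,
\begin{equation}\label{eq:Jbound}
|J(v,\Sigma)|\le\eps\Big(1+\frac{|v|^2+\tr\Sigma}{d}\Big).
\end{equation}
For $\Sigma\succ0$, the traceless part of $-\nabla_v^2J$ is
\begin{equation}\label{eq:Y}
Y_\Sigma(v):=\iint r^2\cos(r\ip\theta v)\,e^{-r^2\theta^\top\Sigma\theta/2}\Big(\theta\theta^\top-\frac Id\Big)\dd\rho(r)\dd\eta(\theta).
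\end{equation}
We estimate this matrix from both sides.

\subsubsection{The Hessian of an accurate rule}

\begin{proposition}\label{prop:upperY}
Let $\mu$ be $\eps$-accurate, let $K\ge2$ be an even integer with $d^{-K/2}\le\eps$, and let $0<\tau\le1$. There is a matrix $B_0\succeq0$ of trace $d$ such that $\Sigma=\tau\big(I+B_0/(6K)\big)$ satisfies
\[
\|Y_\Sigma(v)\|_F\le\frac{312K^3}{\tau}\cdot\frac{\eps}{\sqrt d}\Big(1+\frac{|v|^2}d\Big)\qquad\text{for all }v\in\R^d.
\]
\end{proposition}

By the heat equation, $Y_\Sigma$ is also a derivative of $J$ with respect to $\Sigma$. We estimate that derivative by a finite difference whose remainder has the same sign at every frequency $r\theta$. Because the weights of $\mu$ are nonnegative, the remainder at any $v$ is then controlled by the remainder at $v=0$. At $v=0$, we bound it by the first-order condition for a minimizer of $J(0,\cdot)$. The covariance can be moved by order $\sqrt d$ in Frobenius norm while its trace stays of order $d$, and this produces the factor $1/\sqrt d$. The details are in Appendix~\ref{pf:upperY}.

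\subsubsection{The Hessian of a rule with few nodes}

It matters that $B_0$ does not depend on $v$. We can therefore average over a Gaussian $v$ and keep a single Hermite degree $n$, chosen so high that $M$ nodes cannot cancel it.

\begin{proposition}\label{prop:lowerY}
There is an absolute constant $c_1>0$ with the following property. Let $\mu$ be a $\frac1{10}$-accurate rule with $M$ nodes, and let $n\ge4$ be even with $M\beta_{n+2}\le c_1$. If $B\succeq0$ has trace $d$ and $0\prec\Sigma\preceq(I+B/12)/n$, then
\[
\E\|Y_\Sigma(Z)\|_F^2\ge\frac{c}{M\sqrt n}.
\]
\end{proposition}

Appendix~\ref{pf:lowerY} contains the proof. Together, the three propositions give the lower bound (Appendix~\ref{pf:lower}).

\begin{thm}\label{thm:lower}
For each of \emph{(N)}, \emph{(B)}, \emph{(H)}, and all $e^{-d}\le\eps\le1/4$,
\[
M(d,\eps)\ge c\,k^{-9}\,d/\eps^2 .
\]
\end{thm}

\subsection{A rule that improves on sampling}

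Some loss in $k$ is unavoidable. To see this, draw $N$ independent uniform nodes. Then draw a small second batch from a density that cancels the error of the first batch in all spherical harmonics of degree at most $n$. What remains is the error in the higher degrees and the sampling error of the second batch.

Let $\mathcal F$ be one of three classes of functions of $\theta$: the functions $\sqrt d\,|\ip\theta x|$ with $|x|=1$, the indicators of the sets $\{\sgn\ip\theta x\ne\sgn\ip\theta y\}$, or the indicators of halfspaces.

\begin{proposition}\label{prop:rule}
Let $n\ge1$, and let $N\ge4n^2d^{4n}$ be a multiple of $n$. There is a rule with equal weights and at most $2N$ nodes such that
\[
\sup_{f\in\mathcal F}\Big|\int f\dd\eta\Big|\le Cn^{-1/4}\sqrt{\frac{d\log(en)}{N}}.
\]
\end{proposition}

Taking $n$ proportional to $k$ gives the upper bound in \eqref{eq:main}.

\begin{thm}\label{thm:upper}
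For each of \emph{(N)}, \emph{(B)}, \emph{(H)}, and all $0<\eps\le1/4$,
\[
M(d,\eps)\le C\,\frac{\log(2k)}{\sqrt k}\cdot\frac d{\eps^2}.
\]
\end{thm}

\begin{cor}\label{cor:iff}
Along any sequence of pairs $(d,\eps)$ with $\eps\le1/4$, we have $M(d,\eps)=\Theta(d/\eps^2)$ if and only if $\log(1/\eps)=O(\log d)$.
\end{cor}

These three statements are proved in Appendices~\ref{pf:rule} and~\ref{pf:upper}.

\subsection{Signs, biases and other activations}

Proposition~\ref{prop:upperY} relies on nonnegative weights. Without them we obtain the same order up to logarithms.

\begin{thm}\label{thm:signed}
For every $A>0$ there are $c_A,C_A>0$ such that the following holds for $d^{-A}\le\eps\le1/4$. Let $F(x)=\sum_{j=1}^M\varphi_j(\ip{\theta_j}x)$, with $\theta_j\in\Sph$ and Lipschitz functions $\varphi_j:\R\to\R$, and let $V=\sum_j\Lip(\varphi_j)$. If $\big|F(x)-|x|\big|\le\eps$ on the unit ball, then
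\[
M\ge\frac{c_A\,d}{\eps^2\log^{C_A}(d+V)}.
\]
\end{thm}

For a network $b_0+\sum_ja_j\phi(\ip{w_j}{x}+b_j)$ with a $1$-Lipschitz activation $\phi$, we have $V\le\sum_j|a_j||w_j|$. In this range of $\eps$, the optimal width among all two-layer ReLU networks with polynomially bounded weights is therefore $d/\eps^2$ up to a power of $\log d$. The proof is in Appendix~\ref{pf:signed}.

\section{Related work}\label{sec:related}

\paragraph{Zonotopes and shallow networks}
Task (N) amounts to approximating the Euclidean ball by a sum of segments. Figiel, Lindenstrauss and Milman \cite{FLM77} used $O(d\eps^{-2}\log(1/\eps))$ segments, and Gordon \cite{Gor85} removed the logarithm. The closest earlier lower bound is $c(d)\eps^{-2+6/(d+2)}$, due to Bourgain, Lindenstrauss and Milman \cite{BLM89}, who used spherical harmonics. Its exponent is attained in every fixed dimension \cite{Mat96,Sie23}. Bach \cite{Bac17} brought these results to the study of neural networks. Theorem~\ref{thm:lower} shows that the improved exponent gives no advantage over sampling at polynomial accuracy. Safran, Eldan and Shamir \cite{SES19} study the whole class of Lipschitz radial functions, whose hardest members cost far more than the norm.

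\paragraph{Binary embeddings and halfspaces}
Plan and Vershynin \cite{PV14} studied the least number of hyperplanes that tessellate a subset of the sphere uniformly, and left its dependence on $\eps$ open. For the whole sphere, $O(d/\eps^2)$ random hyperplanes suffice \cite{OR15}. Bilyk and Lacey \cite{BL17} found the optimal exponent of $\eps$ in fixed dimension, as Beck \cite{Bec84} had done for (H). Their lower bounds are mean-square bounds. The sharp estimates of \cite{DMS22} concern random hyperplanes, whereas ours apply to every arrangement. For (H), Theorem~\ref{thm:lower} says that the Vapnik--Chervonenkis sample size $O(d/\eps^2)$ cannot be improved at polynomial accuracy, even by choosing and weighting the points with full knowledge of the distribution.

\paragraph{Worst-case lower bounds}
Strong lower bounds are known for Euclidean dimension reduction \cite{LN17}, for binary embeddings of finite sets \cite{YCP15}, and for sketches of subspaces of $L_p$ \cite{LWW21}. In those results the point set or the subspace is chosen to be hard. In our problems the target is a single rotation-invariant object, so there is no such choice.

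\paragraph{Techniques}
Keeping the diagonal terms in Proposition~\ref{prop:lowerY} is in the tradition of the Welch bound \cite{Wel74}, whose trace--rank form we use in Theorem~\ref{thm:signed}. Using the bulk of a Hessian spectrum to reach large values of a function on the sphere is an idea from Subag's work on spin glasses \cite{Sub21}. There the function is random, while ours is arbitrary. Our extremal covariance plays a role like that of the Lewis position \cite{Lew78}. Proposition~\ref{prop:rule} uses the fact that a random spherical rule which cancels the low harmonics pays only for the remaining ones. Belhadji, Zhu and Marzouk \cite{BZM24} carry out this accounting for orthogonal frames, which cancel degree two, and Leluc et al.\ \cite{LDPSZ24} do so for harmonic control variates. Both bound the error for one integrand at a time.

\section{Conclusion}

Independent sampling is optimal up to a constant for tasks (N), (B) and (H) exactly when $1/\eps$ is at most polynomial in $d$. For $\eps\ge e^{-d}$, the best possible saving lies between two fixed powers of $\log(1/\eps)/\log d$. Two questions remain. We have not determined the correct power in \eqref{eq:main}. For signed networks, we do not know whether the logarithms in Theorem~\ref{thm:signed}, or the dependence on the size of the weights, can be removed.

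\appendix

\section{Orthogonal families}

\subsection{Hermite polynomials}

The following facts are standard; see \cite{Jan97}. To each symmetric tensor $U$ of order $\ell$ corresponds a polynomial $H_U$ of degree $\ell$ such that
\begin{equation}\label{eq:hermite}
\E\, H_U(Z)H_{U'}(Z)=\ip U{U'},\qquad \E\, f(Z)H_U(Z)=\frac{\ip{\E\nabla^\ell f(Z)}{U}}{\sqrt{\ell!}},
\end{equation}
for every smooth $f$ whose derivatives grow at most polynomially. In particular,
\begin{equation}\label{eq:bessel}
\E f(Z)^2\ge\|\E\nabla^\ell f(Z)\|_F^2/\ell!.
\end{equation}
A polynomial $X$ of degree $\ell$ in $Z$ satisfies the hypercontractive inequality
\begin{equation}\label{eq:hyper}
\|X\|_p\le(p-1)^{\ell/2}\|X\|_2,\qquad p\ge2.
\end{equation}
For a Lipschitz function $\psi:\R\to\R$, let $\mathcal G_s\psi(a):=\E\psi(a+\sqrt s\,g)$. Moving $\ell-1$ derivatives onto the Gaussian density gives, for $\ell\ge1$,
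\begin{equation}\label{eq:smooth}
|(\mathcal G_s\psi)^{(\ell)}|\le\Lip(\psi)\,s^{-(\ell-1)/2}\sqrt{(\ell-1)!}.
\end{equation}
We also have the heat equation $\partial_s\mathcal G_s\psi=\frac12(\mathcal G_s\psi)''$.

\subsection{Spherical harmonics}\label{app:sph}

Writing $Z=|Z|\theta$ with independent factors gives $\sqrt{2/\pi}\le\sqrt d\,\kappa_d\le1$ and, for even $n$,
\begin{equation}\label{eq:beta}
\beta_{n+2}=\frac1d\prod_{i=1}^{n/2}\frac{2i+1}{d+2i}\ge d^{-n/2-1}.
\end{equation}
For $n\ge1$, let $P$ be the orthogonal projection of $L^2(\sigma)$ onto the spherical harmonics of degree at most $n$. Its rank $D$ satisfies $d\le D\le(d+1)^n\le d^{2n}$. An orthonormal basis $(y_i)$ of its range satisfies $\sum_iy_i^2\equiv D$, so
\begin{equation}\label{eq:nik}
\|Pf\|_\infty\le\sqrt D\,\|f\|_2.
\end{equation}
On the kernel of $P$, the eigenvalues of $-\Delta$ are at least $(n+1)(n+d-1)\ge nd$. Finally, the sphere has nonnegative Ricci curvature, so by \cite[Section~5]{Led04},
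\begin{equation}\label{eq:ledoux}
\|f-e^{t\Delta}f\|_1\le2\sqrt t\,\|\nabla f\|_1.
\end{equation}
For an indicator function, $\|\nabla f\|_1$ is the perimeter of the set divided by the area of the sphere.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:reduce}}\label{pf:reduce}

Suppose that $M<d$. Then some unit vector $x$ is orthogonal to all $M$ directions. In (N), the network vanishes at $x$. In (B), the points $x$ and $-x$ receive the same code. In (H), the halfspace $\{\ip\theta x>0\}$ has $\mu$-measure $0$ and $\sigma$-measure $1/2$. Each of these contradicts $\eps\le1/4$.

Let $L=\sqrt{2\xi}\,Z$, where $\xi$ is an independent standard exponential variable. Then $\E|L|\le\sqrt{2d}$. For $\theta\in\Sph$, the variable $\ip\theta L$ has characteristic function $1/(1+r^2)$, hence density $e^{-|s|}/2$. It follows that
\begin{equation}\label{eq:laplace}
e^{-|s|}=\mathbb P\big(|\ip\theta L|>|s|\big)=\E\big|s+\ip\theta L\big|-|s|.
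\end{equation}

\paragraph{Task (N).}
Discard the vectors $w_j$ that are zero. Put $a=\frac12\sum_j|w_j|$, and let $\mu$ give weight $|w_j|/(2a)$ to $w_j/|w_j|$. Averaging the guarantee over $x$ and $-x$ gives
\[
\Big|a\int|\ip\theta x|\dd\mu-|x|\Big|\le\eps|x|.
\]
Averaging this over unit vectors $x$ gives $|a\kappa_d-1|\le\eps$. Hence
\[
\Big|\int|\ip\theta x|\dd\eta\Big|\le\frac{2\eps|x|}{a}\le\frac{2\eps\kappa_d|x|}{1-\eps}\le\frac{3\eps|x|}{\sqrt d}.
\]
By the second identity in \eqref{eq:laplace},
\[
|\mathcal E(x)|\le\frac{3\eps}{\sqrt d}\big(\E|x+L|+|x|\big)\le3\eps\Big(\sqrt2+\frac{2|x|}{\sqrt d}\Big)\le8\eps\Big(1+\frac{|x|^2}d\Big).
\]

\paragraph{Task (B).}
Let $\mu$ be uniform on the $\theta_j$. The guarantee says that
\[
\big|\eta\{\theta:\sgn\ip\theta y\ne\sgn\ip\theta{y'}\}\big|\le\eps
\]
for all nonzero $y,y'$. Take $y=L+x$ and $y'=L-x$. For each $\theta$, almost surely, the two signs differ exactly when $|\ip\theta L|<|\ip\theta x|$. Taking expectations and using \eqref{eq:laplace} gives $|\mathcal E(x)|\le\eps$.

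\paragraph{Task (H).}
We have $1-e^{-|s|}=\int_0^\infty e^{-t}\mathbf 1\{|s|>t\}\dd t$. For $x\ne0$, the set $\{|\ip\theta x|>t\}$ is a disjoint union of two halfspaces. Hence $|\mathcal E(x)|\le2\eps$. \qed

\subsection{Proof of Proposition~\ref{prop:upperY}}\label{pf:upperY}

Put $\delta=1/(6K)$ and
\[
\mathcal B:=\{B\succeq0:\ \tr B=d,\ \|B\|_F\le2\sqrt d\},\qquad\Sigma_B:=\tau(I+\delta B).
\]
The set $\mathcal B$ is compact and convex, and it contains $I$. Let $B_0$ minimize the continuous function $B\mapsto J(0,\Sigma_B)$ over $\mathcal B$, and write $Y=Y_{\Sigma_{B_0}}$.

Fix $B\in\mathcal B$ and let $S=B-B_0$. For $t\in[0,1]$, define $j_v(t):=J(v,\Sigma_{B_0+tS})$. Three facts follow, from \eqref{eq:Jbound}, from minimality, and from $\tr S=0$ respectively:
\begin{equation}\label{eq:three}
|j_v(t)|\le\eps\Big(3+\frac{|v|^2}d\Big),\qquad j_0'(0)\ge0,\qquad j_v'(0)=-\frac{\tau\delta}2\ip{Y(v)}S.
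\end{equation}
Differentiation under the integral is justified because $r^2e^{-\tau r^2/2}$ is bounded.

\paragraph{A remainder of constant sign.}
For fixed $(r,\theta)$, put $y=\tau r^2/2$ and
\[
f(t):=\exp\big(-y-y\delta\,\theta^\top(B_0+tS)\theta\big).
\]
Since $K$ is even and $B_0+tS\succeq0$, we have $0\le f^{(K)}\le(y\delta\,\theta^\top S\theta)^Ke^{-y}$ on $[0,1]$. Take the nodes $t_i$ and coefficients $\gamma_i$ of Lemma~\ref{lem:diff}, and set
\[
R(r,\theta):=\sum_i\gamma_if(t_i)-f'(0).
\]
That lemma and the inequality $y^Ke^{-y}\le K!$ give
\begin{equation}\label{eq:R}
0\le R(r,\theta)\le(\delta\,\theta^\top S\theta)^K.
\end{equation}
By \eqref{eq:J} and linearity,
\begin{equation}\label{eq:identity}
\sum_i\gamma_ij_v(t_i)-j_v'(0)=\iint\cos(r\ip\theta v)\,R(r,\theta)\dd\rho\dd\eta .
\end{equation}

\paragraph{The remainder under $\sigma$.}
Since $\tr S=0$, we have $\|Z^\top SZ\|_2=\sqrt2\|S\|_F\le4\sqrt{2d}$. By \eqref{eq:hyper} and $\E|Z|^{2K}\ge d^K$,
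\[
\int(\theta^\top S\theta)^K\dd\sigma=\frac{\E(Z^\top SZ)^K}{\E|Z|^{2K}}\le\Big(\frac{6K}{\sqrt d}\Big)^K.
\]
So \eqref{eq:R} gives $\iint R\dd\rho\dd\sigma\le d^{-K/2}\le\eps$.

\paragraph{The remainder under $\mu$.}
Take $v=0$ in \eqref{eq:identity}. The first two facts in \eqref{eq:three}, together with $\sum_i|\gamma_i|\le2K^2$, give $\iint R\dd\rho\dd\eta\le6K^2\eps$. Since $\mu+\sigma=\eta+2\sigma$,
\[
\iint R\dd\rho\dd(\mu+\sigma)\le(6K^2+2)\eps.
\]
As $R$, $\mu$ and $\sigma$ are nonnegative, this bounds the absolute value of the right side of \eqref{eq:identity} for every $v$. Therefore
\[
|j_v'(0)|\le2K^2\eps\Big(3+\frac{|v|^2}d\Big)+(6K^2+2)\eps\le13K^2\eps\Big(1+\frac{|v|^2}d\Big).
\]
By the third fact in \eqref{eq:three},
\begin{equation}\label{eq:dual}
|\ip{Y(v)}{B-B_0}|\le\frac{156K^3\eps}\tau\Big(1+\frac{|v|^2}d\Big)\qquad\text{for all }B\in\mathcal B,\ v\in\R^d.
\end{equation}

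\paragraph{Duality.}
Let $S$ now be any traceless symmetric matrix with $\|S\|_F\le\sqrt d$, and let $S_+,S_-\succeq0$ be its positive and negative parts. By Cauchy--Schwarz, $\tr S_+=\tr S_-\le d/2$. The matrices
\[
B_\pm:=S_\pm+\Big(1-\frac{\tr S_+}d\Big)I
\]
therefore belong to $\mathcal B$, and $S=B_+-B_-$. So $|\ip{Y(v)}S|$ is at most twice the right side of \eqref{eq:dual}. If $Y(v)\ne0$, take $S=\sqrt d\,Y(v)/\|Y(v)\|_F$ to conclude. \qed

\subsection{Proof of Proposition~\ref{prop:lowerY}}\label{pf:lowerY}

The $n$-th derivative of $v\mapsto\cos(r\ip\theta v)$ has Gaussian mean $(-1)^{n/2}r^ne^{-r^2/2}\theta^{\otimes n}$. Define
\[
w(\theta):=\frac1{\sqrt{n!}}\int r^{n+2}e^{-r^2(1+\theta^\top\Sigma\theta)/2}\dd\rho(r),\qquad
Q(\nu):=\int w(\theta)\,\theta^{\otimes n}\otimes\Big(\theta\theta^\top-\frac Id\Big)\dd\nu(\theta).
\]
Applying \eqref{eq:bessel} to each entry of $Y_\Sigma$ gives
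\begin{equation}\label{eq:triangle}
\big(\E\|Y_\Sigma(Z)\|_F^2\big)^{1/2}\ge\|Q(\eta)\|_F\ge\|Q(\mu)\|_F-\|Q(\sigma)\|_F.
\end{equation}

\paragraph{The radial factor.}
Let $W:=(n!)^{-1/2}\int r^{n+2}e^{-r^2/2}\dd\rho$, so that $0<w\le W$. The density of $\rho$ is at least $1/(\pi r^2)$ for $r\ge1$. Also $\int_0^\infty r^ne^{-r^2/2}\dd r=\sqrt{\pi/2}\,(n-1)!!$, of which $[0,1]$ contributes at most $1/5$. Hence
\begin{equation}\label{eq:W}
W\ge\frac{(n-1)!!}{\pi\sqrt{n!}}=\frac1\pi\bigg(2^{-n}\binom n{n/2}\bigg)^{1/2}\ge\frac1{\pi(2n)^{1/4}}.
\end{equation}
Put $s=\theta^\top\Sigma\theta$ and $b(\theta)=\theta^\top B\theta$. Substitute $r'=r\sqrt{1+s}$ in the definition of $w$. Since the density of $\rho$ is decreasing,
\begin{equation}\label{eq:wlow}
w(\theta)\ge(1+s)^{-(n+3)/2}W\ge e^{-ns}W\ge e^{-1-b(\theta)/12}W.
\end{equation}

Next we show that $b$ is bounded on half of the mass of $\mu$. The function $h(u):=1-\E e^{-u|g|}$ is nonnegative and increasing on $[0,\infty)$, with $h(u)\le0.8u$ and $h(1)>0.4$. Apply \eqref{eq:Jbound} at $v=0$ with covariance $B/100$. Since $\int b\dd\sigma=1$,
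\[
0.4\,\mu\{b>100\}\le\int h(\sqrt b/10)\dd\mu\le\int h(\sqrt b/10)\dd\sigma+0.101\le0.181.
\]
So $\mu\{b\le100\}\ge1/2$. By \eqref{eq:wlow}, $\int w\dd\mu\ge c_0W$ with $c_0:=e^{-10}/2$.

\paragraph{The spherical factor.}
Writing $t=\ip\theta{\theta'}$, we have
\[
\|Q(\nu)\|_F^2=\iint w(\theta)w(\theta')\,t^n\Big(t^2-\frac1d\Big)\dd\nu(\theta)\dd\nu(\theta').
\]
As $n$ is even, $-d^{-n/2-1}\le t^n(t^2-1/d)\le t^{n+2}$. The upper bound gives $\|Q(\sigma)\|_F^2\le W^2\beta_{n+2}$. For $\mu$, keep the diagonal terms and apply the lower bound to the others. By Cauchy--Schwarz and \eqref{eq:beta},
\[
\|Q(\mu)\|_F^2\ge\frac12\sum_{j=1}^Ma_j^2w(\theta_j)^2-W^2d^{-n/2-1}\ge W^2\Big(\frac{c_0^2}{2M}-\beta_{n+2}\Big).
\]
Take $c_1=c_0^2/16$. Then the right side of \eqref{eq:triangle} is at least $\frac{\sqrt7-1}4c_0W/\sqrt M$, and \eqref{eq:W} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

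Let $M=M(d,\eps)$. If $\eps>1/80$, the bound $M\ge d$ suffices. Otherwise Proposition~\ref{prop:reduce} gives an $8\eps$-accurate rule with at most $M$ nodes, and $8\eps\le1/10$.

Take $n$ from Lemma~\ref{lem:degree}, so that $\beta_{n+2}\le\eps^2/d$. If $M\beta_{n+2}>c_1$, then $M>c_1d/\eps^2$ and we are done. If not, apply Proposition~\ref{prop:upperY} with $K=2k$ and $\tau=1/n$, which is allowed because $d^{-k}\le\eps$. The resulting $\Sigma$ meets the hypothesis of Proposition~\ref{prop:lowerY} with $B=B_0$. Since $\E(1+|Z|^2/d)^2\le5$,
\[
\frac c{M\sqrt n}\le\E\|Y_\Sigma(Z)\|_F^2\le\frac{Ck^6n^2\eps^2}d.
\]
Finally, $n\le Ck\log(2k)$ gives $k^6n^{5/2}\le Ck^9$. \qed

\subsection{Proof of Proposition~\ref{prop:rule}}\label{pf:rule}

Let $P$, $D$ and $(y_i)$ be as in Appendix~\ref{app:sph}. Put $u=n^{-1/4}$ and $\Lambda=d\log(e/u)$.

\paragraph{The high harmonics.}
We claim that $\|f-Pf\|_2\le Cu$ for every $f\in\mathcal F$. For $f=\sqrt d\,|\ip\theta x|$, we have $\|f-Pf\|_2^2\le\|\nabla f\|_2^2/(nd)\le1/n$. In the other two classes, $f$ is the indicator of a set bounded by at most two hyperplane sections of the sphere, so $\|\nabla f\|_1\le2\sqrt d$. By \eqref{eq:ledoux} with $t=1/(nd)$,
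\[
(1-e^{-1})\|f-Pf\|_2^2\le\ip f{f-e^{t\Delta}f}\le\|f-e^{t\Delta}f\|_1\le4/\sqrt n.
\]
In all three classes, \eqref{eq:nik} also gives $\|f-Pf\|_\infty\le2\sqrt D$.

\paragraph{The first batch.}
Draw $N$ independent points from $\sigma$, and let $G$ be their empirical measure minus $\sigma$. We show that
\begin{equation}\label{eq:first}
\E\sup_{f\in\mathcal F}|G(f-Pf)|\le C\Big(u\sqrt{\Lambda/N}+\sqrt D\,\Lambda/N\Big)\le Cu\sqrt{\Lambda/N}.
\end{equation}
The second inequality holds because $N\ge4n^2D^2\ge D\Lambda/u^2$.

For the first, give the indicator classes the $L^2(\sigma)$ metric, and give the functions $\sqrt d\,|\ip\theta x|$ the metric $|x-x'|$. The latter dominates their $L^2$ distance, and $\sqrt d$ times it dominates their uniform distance. By Lemma~\ref{lem:emp}(b) or a volume bound, $\mathcal F$ has a $2^{-i}u$-net of size at most $e^{C(i+1)\Lambda}$ for each $i\ge0$. Let $f_i$ be a point of that net nearest to $f$, and write
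\[
f-Pf=(f_0-Pf_0)-P(f-f_0)+(f-f_0).
\]
Lemma~\ref{lem:emp}(a) bounds the contribution of the first term as in \eqref{eq:first}.

For the second term, expand $P(f-f_0)=\sum_{i\ge0}P(f_{i+1}-f_i)$. The $i$-th summand ranges over at most $e^{C(i+1)\Lambda}$ functions. Each has $L^2$ norm at most $2^{1-i}u$ and, by \eqref{eq:nik}, uniform norm at most $2^{1-i}\sqrt D$. Summing Lemma~\ref{lem:emp}(a) over $i$ gives the bound in \eqref{eq:first}.

For the third term, the same chaining applies to the functions $\sqrt d\,|\ip\theta x|$, since $d\le D$. For the indicator classes we use Lemma~\ref{lem:emp}(c). This proves \eqref{eq:first}.

\paragraph{The second batch.}
Let $q:=\sum_i(Gy_i)y_i$. Then $\int fq\dd\sigma=G(Pf)$ for every $f$, and in particular $\int q\dd\sigma=0$. Moreover, $\E\|q\|_\infty^2\le D\,\E\|q\|_2^2\le D^2/N\le1/(4n^2)$. By Markov's inequality, we can fix a first batch for which $n\|q\|_\infty\le1$ and the supremum in \eqref{eq:first} is at most four times its mean.

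Now $1-nq$ is a probability density with respect to $\sigma$. Draw $N'=N/n$ independent points from it, and let $G'$ be their empirical measure minus their law. Then $\E\sup_f|G'f|\le C\sqrt{d/N'}$. For indicators this is Lemma~\ref{lem:emp}(b). For the functions $\sqrt d\,|\ip\theta x|$ it follows from symmetrization and the contraction principle. Fix a second batch that satisfies this bound.

Let $\mu$ be uniform on all $N+N'$ points. Then
\[
(N+N')\int f\dd\eta=N\,Gf+N'\Big(G'f-n\int fq\dd\sigma\Big)=N\,G(f-Pf)+N'\,G'f.
\]
The error of $\mu$ is thus at most $Cu\sqrt{\Lambda/N}+C\sqrt{d/(nN)}$, which gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:iff}}\label{pf:upper}

A rule with equal weights and error at most $\eps/2$ on the appropriate class $\mathcal F$ solves (B) or (H). It also solves (N) with two neurons per node, by \eqref{eq:mc} and $\sqrt d\,\kappa_d\ge1/2$.

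For $k\le4$, use $Cd/\eps^2$ independent uniform nodes; the bound just used for $G'$ applies to them. For $k\ge5$, let $n=\lfloor(k-1)/4\rfloor$. Then $1/\eps\ge d^{k-1}\ge d^{4n}$, so
\[
\eps^{-2}\ge16^nd^{4n}\ge4n^{5/2}d^{4n}.
\]
Let $N$ be the least multiple of $n$ above $C'd\log(en)/(\sqrt n\,\eps^2)$, for a large constant $C'\ge1$. Then $N\ge4n^2d^{4n}$, and Proposition~\ref{prop:rule} gives error at most $\eps/2$. This proves the theorem.

For the corollary, the theorem shows that $M(d,\eps)\le Cd/\eps^2$ always, and that $M(d,\eps)\eps^2/d$ is not bounded below if $k$ is unbounded. Suppose that $k$ is bounded. Theorem~\ref{thm:lower} covers the pairs with $\eps\ge e^{-d}$. For the others, $d^{-k}\le\eps<e^{-d}$ bounds $d$, and hence $1/\eps$, so $M\ge d$ suffices. \qed

\subsection{Proof of Theorem~\ref{thm:signed}}\label{pf:signed}

In this proof, constants may depend on $A$. Put $m=\lceil2A\rceil+1$ and $n=2m\ge4$. Let $K$ be the least even integer with $K\ge n$ and $K\ge\log((d+V)/\eps)$. Then $K\le C\log(d+V)$ and $(V+1)e^{-K}\le\eps$. We prove that
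\begin{equation}\label{eq:goal}
M\ge c\,d/(\eps^2K^{2n}).
\end{equation}
We have $M\ge d$, since otherwise $F(x)=F(0)$ for some unit vector $x$. This gives \eqref{eq:goal} if $K>d$, because then $\eps^{-2}\le K^{2A}$. It also gives \eqref{eq:goal} if $K^n\eps$ exceeds a constant. So we assume that $K\le d$ and that $K^n\eps$ is sufficiently small.

Rescale the error as
\[
\mathcal D(x):=F\Big(\frac x{12\sqrt d}\Big)-\frac{|x|}{12\sqrt d}=\sum_{j=1}^M\psi_j(\ip{\theta_j}x)-\int\psi_0(\ip\theta x)\dd\sigma(\theta),
\]
where $\psi_j(s)=\varphi_j(s/(12\sqrt d))$ and $\psi_0(s)=|s|/(12\sqrt d\,\kappa_d)$. Then $\sum_{j\ge0}\Lip(\psi_j)\le V+1$. Projecting onto the unit ball shows that $\big|F(y)-|y|\big|\le\eps+(V+1)|y|^K$ for all $y$. Hence, for any random vector $X$,
\begin{equation}\label{eq:small}
\big\||X|\big\|_K\le4\sqrt d\quad\Longrightarrow\quad\E|\mathcal D(X)|\le\eps+(V+1)3^{-K}\le2\eps.
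\end{equation}
Note that $\big\||Z|\big\|_K\le\sqrt{d+K}\le\sqrt{2d}$.

The $n$-th derivative of $x\mapsto\E\mathcal D(x+Z)$ at zero is
\[
T=\sum_{j=1}^M\alpha_j\theta_j^{\otimes n}-\alpha_0\int\theta^{\otimes n}\dd\sigma,\qquad\alpha_j:=(\mathcal G_1\psi_j)^{(n)}(0).
\]
Here $c\le|\alpha_0|\le C$, because $\psi_0''$ is a point mass at zero and the even derivatives of the Gaussian density do not vanish there.

\paragraph{The tensor is small on a large subspace.}
View $T$ as a $d\times d^{n-1}$ matrix, with singular value decomposition $\sum_is_i\,z_i\otimes U_i$ and $s_1\ge s_2\ge\dots>0$. The $U_i$ lie in the row space, so they are symmetric tensors. Put $u(v):=\sum_iH_{U_i}(v)z_i$. By \eqref{eq:hermite}, $\E\, u(Z)u(Z)^\top\preceq I$. By \eqref{eq:hyper} and Minkowski's inequality,
\[
\|\ip\theta{u(Z)}\|_K\le K^m\quad(\theta\in\Sph),\qquad\big\||u(Z)|\big\|_K\le K^m\sqrt d.
\]
Consider
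\[
h_1(t):=\E\,\mathcal D\Big(\frac{Z+Z'}{\sqrt2}+t\,u(Z)\Big),\qquad0\le t\le\delta:=\frac1{4K^m}.
\]
By \eqref{eq:small}, $|h_1|\le2\eps$. Average over $Z'$ first, and apply \eqref{eq:smooth} with $s=1/2$ to each ridge function. This gives
\[
\frac{\delta^K}{K!}|h_1^{(K)}|\le\frac{\delta^K}{K!}(V+1)2^{K/2}\sqrt{K!}\,K^{mK}\le(V+1)\Big(\frac{\sqrt2}4\Big)^K\le\eps.
\]
By \eqref{eq:hermite}, $h_1'(0)=\big(2^{n-1}(n-1)!\big)^{-1/2}\sum_is_i$. Lemma~\ref{lem:markov} now yields $\sum_is_i\le CK^{m+2}\eps$.

Let $\Pi$ be the projection onto the orthogonal complement of the $z_i$ with $i\le d/2$. Its rank is at least $d/2$, and
\begin{equation}\label{eq:TPi}
\|\Pi^{\otimes n}T\|_F^2\le\sum_{i>d/2}s_i^2\le\frac2d\Big(\sum_is_i\Big)^2\le\frac{CK^{n+4}\eps^2}d.
\end{equation}

\paragraph{The trace on that subspace.}
Consider $h_2(t):=\E\,\mathcal D(Z+\sqrt t\,\Pi Z')$ for $0\le t\le1/3$. By \eqref{eq:small}, $|h_2|\le2\eps$. A ridge function $\psi(\ip\theta\cdot)$ contributes $\mathcal G_{1+t|\Pi\theta|^2}\psi(0)$ to $h_2(t)$. The heat equation and \eqref{eq:smooth} give
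\[
|h_2^{(K)}|\le(V+1)2^{-K}\sqrt{(2K)!}\le(V+1)K!.
\]
So Lemma~\ref{lem:markov} applies with $\delta=1/3$, and
\[
\Big|\sum_{j=1}^M\alpha_j|\Pi\theta_j|^n-\alpha_0\int|\Pi\theta|^n\dd\sigma\Big|=2^m|h_2^{(m)}(0)|\le CK^n\eps.
\]
By Jensen's inequality, $\int|\Pi\theta|^n\dd\sigma\ge2^{-m}$. As $K^n\eps$ is small, $\big|\sum_{j=1}^M\alpha_j|\Pi\theta_j|^n\big|\ge c$.

\paragraph{Rank.}
View $\sum_{j=1}^M\alpha_j(\Pi\theta_j)^{\otimes n}$ as a symmetric $d^m\times d^m$ matrix. Its rank is at most $M$, and its trace is the sum just estimated. Its squared Frobenius norm is therefore at least $c/M$. On the other hand,
\[
\Big\|\int(\Pi\theta)^{\otimes n}\dd\sigma\Big\|_F^2\le\beta_n\le Cd^{-m}\le C\eps^2/d.
\]
With \eqref{eq:TPi} and the triangle inequality, we get $c/M\le CK^{n+4}\eps^2/d$. Since $n+4\le2n$, this proves \eqref{eq:goal}. \qed

\section{Lemmata}

\subsection{A one-sided differentiation formula}

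\begin{lemma}\label{lem:diff}
Let $K\ge2$ be even. There are nodes $t_0,\dots,t_{K-1}\in[0,1]$, coefficients $\gamma_i$ with $\sum_i|\gamma_i|\le2K^2$, and a number $\lambda\in(0,1]$ such that every $f\in C^K[0,1]$ satisfies
\[
\sum_i\gamma_if(t_i)-f'(0)=\lambda\,\frac{f^{(K)}(\xi)}{K!}\qquad\text{for some }\xi\in[0,1].
\]
\end{lemma}

\begin{proof}
Take $t_i=\sin^2\frac{i\pi}{2(K-1)}$, so that $t_0=0$. Let $p$ be the polynomial of degree at most $K-1$ that interpolates $f$ at these nodes, and define the $\gamma_i$ by $p'(0)=\sum_i\gamma_if(t_i)$. In terms of divided differences,
\[
f(t)-p(t)=f[t_0,\dots,t_{K-1},t]\prod_i(t-t_i).
\]
Divide by $t$ and let $t\to0$. The mean value theorem for divided differences gives the identity, with $\lambda=\prod_{i\ge1}t_i$. The sign is as stated because $K-1$ is odd.

The Lagrange formula gives $\gamma_0=-\sum_{j\ge1}1/t_j$ and $\gamma_i=t_i^{-1}\prod_{j\ne0,i}t_j/(t_j-t_i)$ for $i\ge1$. So $\gamma_i$ has sign $(-1)^{i-1}$. The Chebyshev polynomial $T_{K-1}(1-2t)$ equals $(-1)^i$ at $t_i$ and has derivative $-2(K-1)^2$ at zero. Hence $\sum_i|\gamma_i|=2(K-1)^2$.
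\end{proof}

\subsection{Derivatives of a small smooth function}

\begin{lemma}\label{lem:markov}
Suppose that $|h|\le a$ and $\delta^K|h^{(K)}|/K!\le a$ on $[0,\delta]$. Then $|h^{(m)}(0)|\le2a(2K^2/\delta)^m$ for $m<K$.
\end{lemma}

\begin{proof}
The Taylor polynomial $p$ of $h$ at zero, of degree $K-1$, is bounded by $2a$ on $[0,\delta]$. Apply Markov's inequality $\|p'\|_\infty\le(2K^2/\delta)\|p\|_\infty$ a total of $m$ times.
\end{proof}

\subsection{The choice of the Hermite degree}

\begin{lemma}\label{lem:degree}
For $e^{-d}\le\eps\le1/4$, there is an even $n$ with $4\le n\le Ck\log(2k)$ and $\beta_{n+2}\le\eps^2/d$.
\end{lemma}

\begin{proof}
If $8k+1\le\sqrt d$, take $n=8k$. Each factor of the product in \eqref{eq:beta} is at most $d^{-1/2}$, so the product is at most $d^{-2k}\le\eps^2$.

Otherwise $d<81k^2$, and $\ell:=\log(1/\eps)\le k\log d\le Ck\log(2k)$. Since $1\le\ell\le d$,
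\[
\frac{2i+1}{d+2i}\le\exp\Big(-\frac{d-1}{d+2i}\Big)\le\exp\Big(-\frac{\ell}{2(\ell+2i)}\Big).
\]
Comparing the sum of the exponents with an integral, the product is at most $\big((\ell+2)/(\ell+n+2)\big)^{\ell/4}$. This is at most $e^{-2\ell}=\eps^2$ for the least even $n\ge e^8(\ell+2)$.
\end{proof}

\subsection{Maximal inequalities}

\begin{lemma}\label{lem:emp}
Let $G$ be the empirical measure of $N$ independent points with law $\nu$, minus $\nu$. Norms are taken with respect to $\nu$. Let $\mathcal F$ be either of the two indicator classes above; both have VC dimension $O(d)$.
\begin{itemize}
\item[(a)] If $\mathcal H$ has at most $e^\Lambda$ elements, $\Lambda\ge1$, and each satisfies $\|h\|_2\le a$ and $\|h\|_\infty\le b$, then
\[
\E\max_{h\in\mathcal H}|Gh|\le C\big(a\sqrt{\Lambda/N}+b\Lambda/N\big).
\]
\item[(b)] For $0<s\le1$, the class $\mathcal F$ has an $s$-net in $L^2$ of size at most $(e/s)^{Cd}$. Moreover, $\E\sup_{f\in\mathcal F}|Gf|\le C\sqrt{d/N}$.
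\item[(c)] For $0<u\le1$ and $\Lambda=d\log(e/u)$,
\[
\E\sup\big\{|G(f-f')|:f,f'\in\mathcal F,\ \|f-f'\|_2\le u\big\}\le C\big(u\sqrt{\Lambda/N}+\Lambda/N\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from Bernstein's inequality and a union bound. Part (b) is \cite[Theorems~2.6.4 and~2.14.1]{VW96}. Part (c) is \cite[Corollary~5.1]{CCK14}, applied with envelope $1$ to the class of differences. The covering numbers of that class are bounded, for every probability measure, by part (b).
\end{proof}

\end{document}
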